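# Enforcing the Task Covariance Condition in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs posterior that is updated task after task keeps the single-task oracle bound of every task, provided that the tasks satisfy a covariance condition of Friedman and Meir. We ask how many posteriors are needed to *make this condition true*, up to a fixed slack, when nothing is assumed about how the tasks are related. For $T$ tasks with bounded losses and a fixed temperature, the answer is $\Theta(\log T)$ if the tasks are grouped in hindsight. It is $\Theta(\sqrt T)$ for a deterministic online learner that may merge posteriors, when the slack is small, and randomization saves at most a factor of order $\sqrt{\log\log T}$. A learner that must route each task on arrival needs $T/\mathrm{polylog}\,T$ posteriors. The upper bounds come from one exemplar-free algorithm, which also gives an oracle bound on the test loss of each task without any covariance assumption.

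## 1 Introduction

A continual learner receives tasks one at a time and should stay accurate on old tasks after their data are gone. Much of the theory of this problem concerns linear models (Evron et al., 2022; Lin et al., 2023). Friedman and Meir (2025) treat arbitrary hypothesis classes by studying the Gibbs posterior, and their later work bounds cumulative loss (Friedman and Meir, 2026).

Their Theorem 4.5 bounds the loss on an old task independently of the number of tasks. It assumes that, under the prior, the likelihood $e^{-\lambda\hat{\mathcal L}_i}$ of that task has nonnegative covariance with the joint likelihood of the others. The learner has no control over this condition as long as it keeps one posterior. It gains some control if it keeps several posteriors, or *experts*, each trained on its own group of tasks. One expert per task satisfies the condition trivially. We ask how few will do.

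Related questions have been studied under structural assumptions. Li et al. (2025) analyze mixture-of-experts routing for linear regression tasks drawn from a finite pool, and Störk (2026) analyzes interference and merging for quadratic losses. Donahue and Kleinberg (2021) study which clients benefit from sharing a model in mean estimation and linear regression. Bullinger and Romen (2023) study the stability of coalitions formed online. Task grouping (Standley et al., 2020; Fifty et al., 2021) and the choice between merging and routing (Lotfi et al., 2026) have been examined empirically. Chen et al. (2022) prove lower bounds on the number of bits a continual learner must store. We know of no earlier nontrivial bound on the number of groups needed for the covariance condition.

In Section 3 we show that *every* set of tasks contains a constant fraction that satisfies the condition up to a slack, and we turn this into an algorithm. In Section 4 we bound the test loss of each task, although the groups depend on the data. In Section 5 we prove lower bounds that separate hindsight, merging and routing. Table 1 summarizes the results.

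**Table 1.** Worst-case number of experts for $T$ arbitrary tasks, at fixed inverse temperature $\lambda\ge1$ and slack $\epsilon\in(0,1)$. The starred bound holds for $\epsilon<\Delta(\lambda)$, a positive threshold that tends to $1$ as $\lambda\to\infty$.

| How tasks are grouped | Sufficient (Corollary 3.2) | Necessary (Theorems 5.1, 5.2) |
|---|---|---|
| In hindsight | $O(\log T)$ | $\Omega(\log T)$ |
| Online merging, deterministic | $O(\sqrt T)$ | $\Omega(\sqrt T)^*$ |
| Online merging, randomized | $O(\sqrt T)$ | $\Omega(\sqrt{T/\log\log T})$ |
| Routing with a buffer of $1\le B\le\sqrt T$ tasks | $O(T/B)$ | $\Omega\big(T/((B+\log^4T)\log^2T)\big)$ |
| Routing on arrival | $T$ (trivial) | $\Omega(T/\log^6T)$ |

The result of Section 3 resembles restricted invertibility (Bourgain and Tzafriri, 1987), which also finds a well-behaved subfamily of linear size. Matrices and strongly Rayleigh processes can even be paved with a bounded number of such subfamilies (Marcus et al., 2015; Alishahi and Barzegar, 2020). The first row of Table 1 shows that tasks cannot.

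## 2 Problem definition

There are $T$ tasks. Task $i$ provides a sample $S_i\sim\mathcal D_i^m$, and the samples are independent. A hypothesis $h\in\mathcal H$ has expected loss $\mathcal L_i(h)$ and empirical loss $\hat{\mathcal L}_i(h)$ on task $i$. Losses of distributions over $\mathcal H$ are defined by averaging. We fix a data-free prior $P$ and a parameter $\lambda>0$. The identity of a task is known at test time.

**Assumption 1.** The loss takes values in $[0,1]$.

This assumption is in force throughout.

**Definition 1.** For a group $C\subseteq[T]$, let
$$\hat{\mathcal L}_C=\sum_{i\in C}\hat{\mathcal L}_i,\qquad Z_C=\mathbb E_P\,e^{-\lambda\hat{\mathcal L}_C},\qquad dQ_C=Z_C^{-1}e^{-\lambda\hat{\mathcal L}_C}\,dP .$$
The Gibbs posterior $Q_C$ is the *expert* of $C$. The *cost* of a member $i\in C$ and the *oracle value* of task $i$ are
$$\mathrm{cost}_i(C)=\frac1\lambda\log\frac{Z_{C\setminus i}}{Z_C},\qquad O_i=\mathrm{cost}_i(\{i\}).$$

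We write $Q_i=Q_{\{i\}}$, $Z_i=Z_{\{i\}}$ and $g_i=dQ_i/dP$. Since
$$dQ_C/dQ_{C\setminus i}=e^{\lambda(\mathrm{cost}_i(C)-\hat{\mathcal L}_i)},\tag{1}$$
we have
$$\mathrm{cost}_i(C)=\hat{\mathcal L}_i(Q_C)+\tfrac1\lambda D_{\rm KL}(Q_C\|Q_{C\setminus i})\ \ge\ \hat{\mathcal L}_i(Q_C).\tag{2}$$
By the Donsker–Varadhan formula, $O_i=\min_Q\{\hat{\mathcal L}_i(Q)+\frac1\lambda D_{\rm KL}(Q\|P)\}\le\hat{\mathcal L}_i(P)$.

The task covariance of Friedman and Meir (2025), taken within $C$, is
$$\mathrm{cov}_P(i,C)=\mathrm{cov}_P\big(e^{-\lambda\hat{\mathcal L}_i},e^{-\lambda\hat{\mathcal L}_{C\setminus i}}\big)=Z_C-Z_iZ_{C\setminus i}.$$
It is nonnegative exactly when $\mathrm{cost}_i(C)\le O_i$.

**Definition 2.** Let $\epsilon\in[0,1)$. A group $C$ is *$\epsilon$-compatible* if, for every $i\in C$,
$$\mathrm{cov}_P(i,C)\ge-(1-e^{-\lambda\epsilon})Z_iZ_{C\setminus i},\qquad\text{equivalently}\qquad \mathrm{cost}_i(C)\le O_i+\epsilon .$$
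It is *$\epsilon$-safe* if $\hat{\mathcal L}_i(Q_C)\le\hat{\mathcal L}_i(P)+\epsilon$ for every $i\in C$. A partition has either property if all its groups do.

Safety says that fine-tuning leaves no task much worse off than under the pre-trained model $P$. By (2), compatibility implies safety. It also bounds what each task forgets when it joins a group:
$$\hat{\mathcal L}_i(Q_C)-\hat{\mathcal L}_i(Q_i)\le\tfrac1\lambda D_{\rm KL}(Q_i\|P)+\epsilon.\tag{3}$$

Experts of disjoint groups can be merged without data by multiplying their densities with respect to $P$, as in the Bayesian committee machine (Tresp, 2000). This leads to two online models. The first follows incremental clustering (Charikar et al., 1997).

**Definition 3.** A *merging rule* holds a partition $\Pi_t$ of $[t]$ after step $t$. It obtains $\Pi_t$ from $\Pi_{t-1}\cup\{\{t\}\}$ by merging any of the groups, and it uses $\max_t|\Pi_t|$ experts.

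A *router with buffer $B\ge0$* gives each task a permanent label. After each step at most $B$ of the tasks seen are unlabelled, and after the last step none are. Its groups are the label classes, and it uses one expert per label.

In both models, the decisions at step $t$ may depend on $\mathcal H,P,\lambda,T$, on the functions $\hat{\mathcal L}_1,\dots,\hat{\mathcal L}_t$, and on private randomness.

## 3 Upper bounds on the number of experts

Given *targets* $b_i\in[0,2]$, we say that $C$ *meets the targets* if $\mathrm{cost}_i(C)\le b_i$ for all $i\in C$. Define the potential
$$U(C)=\sum_{i\in C}b_i+\frac1\lambda\log Z_C .$$
It satisfies
$$U(C)-U(C\setminus i)=b_i-\mathrm{cost}_i(C),\qquad U(C)\le2|C|.\tag{4}$$
Potentials whose increments are individual payoffs are standard in cooperative games (Hart and Mas-Colell, 1989). The evidence $Z_C$ is also the merging criterion of Bayesian hierarchical clustering (Heller and Ghahramani, 2005).

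The following assumption is optional. It only improves the constants.

**Assumption 2.** There are distributions $\rho_1,\dots,\rho_r$ with $D_{\rm KL}(\rho_j\|P)\le\kappa$ such that every task satisfies $\min_j\hat{\mathcal L}_i(\rho_j)\le O_i+\epsilon/2$.

**Theorem 3.1 (Extraction).** Let $\epsilon\in(0,1)$, and let $M\ge\max_i\mathbb E_Pg_i^2$. The value $M=e^\lambda$ is always allowed. Consider any of the following cases.

| Case | Tasks | $b_i$ | $\gamma$ | $n_0$ |
|---|---|---|---|---|
| (a) | arbitrary | $O_i+\epsilon$ | $(1-e^{-\lambda\epsilon})^2/(2\lambda M)$ | $1$ |
| (b) | under Assumption 2 | $O_i+\epsilon$ | $\epsilon/(4r)$ | $4r\kappa/(\lambda\epsilon)$ |
| (c) | arbitrary | $\hat{\mathcal L}_i(P)+\epsilon$ | $\epsilon$ | $1$ |

Every $A\subseteq[T]$ with $|A|\ge n_0$ contains a group $C$ that meets the targets and has $U(C)\ge\gamma|A|$. In particular, $|C|\ge\gamma|A|/2$.

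The group is $\epsilon$-compatible in cases (a) and (b), and $\epsilon$-safe in all three. Case (a) covers any $T$ random variables with values in $[e^{-\lambda},1]$. It finds a constant fraction of them in which each variable is almost nonnegatively correlated with the product of the rest.

All proofs are in Appendix B. The idea here is that, by (4), deleting a member that misses its target increases $U$. It is therefore enough to find one subset of large potential. We do this by staking a small fraction on every task, as in Kelly (1956) betting, and then rounding the fractions to $0$ or $1$. The procedure evaluates $O(|A|^2)$ expectations under $P$.

> **Algorithm 1: Buffer and merge** (integer parameter $B\ge1$)
>
> 1. Set $A=\emptyset$.
> 2. For $t=1,\dots,T$:
>    - Compute $Q_t$, discard $S_t$, and add $t$ to $A$.
>    - If $|A|=B$, select $C\subseteq A$ by Theorem 3.1. Replace the experts $(Q_i)_{i\in C}$ by $dQ_C\propto\prod_{i\in C}g_i\,dP$, and remove $C$ from $A$.
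>
> *Offline version.* Start with $A=[T]$ and repeat the selection step while $|A|\ge B$.

Tasks in $A$ keep their own experts. The algorithm is exemplar-free, because the selection uses only the functions $e^{\lambda(b_i-O_i)}g_i$. Here $b_i-O_i$ equals $\epsilon$ in cases (a) and (b), and $\epsilon+D_{\rm KL}(P\|Q_i)/\lambda$ in case (c).

**Corollary 3.2.** Let $B\ge n_0$. At all times, every group held by Algorithm 1 meets the targets. The number of experts is at most
$$B+\frac{2T}{\gamma B}\quad\text{online, at all times},\qquad\qquad B+\frac2\gamma\log T\quad\text{offline, at the end}.$$

The online algorithm is both a merging rule and a router with buffer $B$. In cases (a) and (c), the choice $B=\lceil\sqrt{2T/\gamma}\rceil$ gives at most $1+\sqrt{8T/\gamma}$ experts. In particular, $1+\sqrt{8T/\epsilon}$ experts keep every task safe, for every hypothesis class, prior and temperature.

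## 4 Oracle bounds for backward transfer

The bounds above concern empirical losses. For a fixed group one can pass to the test loss by using $Q_{C\setminus i}$ as a prior that is independent of $S_i$. This fails here, because $S_i$ helps to choose the other members of the group. We limit the dependence by selecting with the exponential mechanism (McSherry and Talwar, 2007).

**Definition 4.** A set $C\subseteq A$ is *admissible* if $|C|\ge\gamma|A|/4$ and $\mathrm{cost}_i(C)\le b_i+\epsilon$ for all $i\in C$. *Soft selection* draws an admissible set with probability proportional to $e^{\beta U(C)}$, where $\beta=\epsilon^{-1}\log(4T)$.

**Theorem 4.1 (Test loss).** Take a case of Theorem 3.1 that holds almost surely with non-random $\gamma$ and $n_0$. Run Algorithm 1 with soft selection and $B\ge\max\{n_0,4/\gamma\}$. Then the counts in Corollary 3.2 hold with $\gamma/2$ in place of $\gamma$.

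Let $C(i)$ be the group of task $i$ at a fixed time $t\ge i$, or at the end of the offline run. In cases (a) and (b),
$$\mathbb E\,\mathcal L_i(Q_{C(i)})\le\inf_Q\Big\{\mathcal L_i(Q)+\frac{D_{\rm KL}(Q\|P)}\lambda\Big\}+\frac\lambda{8m}+2\epsilon+\sqrt{\frac{3\log(4T)}{2\epsilon m}}.\tag{5}$$
In case (c), the same bound holds with $\mathcal L_i(P)$ in place of the infimum.

Theorem 4.5 of Friedman and Meir (2025) gives $\mathcal L_i(P)+\lambda/(8m)$ under the covariance assumption. Case (c) recovers this for arbitrary tasks, up to the last two terms of (5), with $O(\sqrt{T/\epsilon})$ experts online. Cases (a) and (b) give each task, up to the same terms, the standard oracle bound that it would have if learned alone (see Alquier, 2021).

A task may stay in the buffer through many selections. The proof charges it only for the selection that removes it, an idea related to the analysis of private set cover by Gupta et al. (2010).

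## 5 Lower bounds on the number of experts

Our main lower bounds apply to the weakest guarantee considered above, which is safety of the final partition. We say that a rule *needs $k$ experts* on an instance if, with probability at least $1/2$, it uses at least $k$ experts or its final partition is not $\epsilon$-safe.

**Theorem 5.1 (Hindsight, merging, routing).** For every $\epsilon\in(0,1)$ there is $c>0$ such that the following hold for all $\lambda\ge1$ and $T\ge16$.

1. There is an instance on which every $\epsilon$-safe partition has at least $c\log T$ groups.
2. Every merging rule needs $c\sqrt{T/(1+\lambda^{-1}\log\log T)}$ experts on some instance.
3. Every router with buffer $B$ needs $cT/((B+\log^4T)\log^2T)$ experts on some instance.

The instances have finite $\mathcal H$ and noiseless tasks, are fixed in advance, and satisfy Assumption 2 with $r=\kappa=1$.

The last property means that case (b) applies to these instances. The separation between the three models is therefore uniform in $\lambda\ge1$. It occurs even when one hypothesis of large prior mass is good for all tasks.

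In part 2 the tasks arrive in phases. After each phase, the new tasks reveal which hypotheses remain useful, and those hypotheses fail on a few tasks of the phase just ended. The learner could not know which tasks these would be, so most large groups it has formed contain one. Training such a group on many later tasks makes it forget that task. Part 3 applies this construction at every dyadic scale. Its form parallels the lower bound for online graph coloring of Halldórsson and Szegedy (1994).

For deterministic rules we remove the iterated logarithm. Let
$$\phi(p)=-\tfrac1\lambda\log(1-p+pe^{-\lambda}),\qquad\Delta(\lambda)=\max_{p\in[0,1]}\{p-\phi(p)\}.$$
Jensen's inequality gives $\Delta(\lambda)>0$. The bound $\phi(p)\le-\lambda^{-1}\log(1-p)$ gives $\Delta(\lambda)\to1$ as $\lambda\to\infty$.

**Theorem 5.2.** Let $\lambda>0$ and $0<\epsilon<\Delta(\lambda)$. Suppose a deterministic merging rule always uses at most $k$ experts and ends with an $\epsilon$-compatible partition. Then $k\ge c\sqrt T$, where $c=c(\lambda,\epsilon)>0$.

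Finally, the slack, the factor $M$ and the target $O_i$ in Theorem 3.1(a) are all needed.

**Proposition 5.3.** Let $\lambda>0$.

1. For every $T$ there are $T$ tasks for which no group of two or more is $0$-compatible.
2. Let $\epsilon\in(0,1)$ and $M=\lfloor e^{\lambda(1-\epsilon)/2}\rfloor$. There are $M$ tasks with $\mathbb E_Pg_i^2\le M$ for which every $\epsilon$-compatible partition has at least $(1-\epsilon)M/2$ groups.
3. For every $\zeta>0$ there is $s$ with the following property. For every $T$ there are $T$ tasks such that $\hat{\mathcal L}_i(Q_C)\ge O_i-\zeta$ whenever $i\in C$ and $|C|\ge s$. For these tasks, $D_{\rm KL}(Q_i\|P)$ is at least a positive constant depending only on $\lambda$.

By part 3, the term $D_{\rm KL}(Q_i\|P)/\lambda$ in the forgetting bound (3) cannot be reduced by any fixed amount with $o(T)$ experts.

## 6 Limitations

Theorem 5.1 concerns experts that are Gibbs posteriors of their groups at a common temperature. It does not bound the memory of arbitrary learners. For example, a learner that ignores the data and always predicts with $P$ is safe.

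The bounds are worst-case and are sharp in $T$ only to the extent shown in Table 1. A factor $\sqrt{\log\log T}$ remains for randomized merging, and polylogarithmic factors remain for routing. We have not determined the optimal dependence on $\epsilon$, or the rates for tasks in random order.

Algorithm 1 assumes exact posteriors and exact expectations under $P$, and we give no efficient sampler for soft selection. We report no experiments.

## 7 Conclusions

Up to a fixed slack, the task covariance condition can be enforced on any sequence of tasks, and the resulting experts satisfy a test-loss oracle bound for each task. The number of experts depends on when the learner must commit. It is logarithmic in hindsight, about $\sqrt T$ when posteriors can be merged later, and nearly linear when tasks are routed on arrival. For buffers of up to $\sqrt T$ tasks, the product of the buffer size and the optimal number of experts is $T$ up to polylogarithmic factors.

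## A Appendix: notation

| Symbol | Meaning |
|---|---|
| $\mathcal L_i,\ \hat{\mathcal L}_i$ | Expected and empirical loss on task $i$ |
| $\hat{\mathcal L}_C,\ Z_C,\ Q_C$ | Total loss, evidence and Gibbs posterior of group $C$ |
| $g_i$ | Density of the single-task posterior with respect to $P$ |
| $\mathrm{cost}_i(C),\ O_i$ | Cost of task $i$ in $C$, and its cost alone |
| $b_i,\ U$ | Targets and potential |
| $\epsilon,\ \gamma$ | Slack and extraction rate |
| $B,\ k$ | Buffer size and number of experts |

## B Appendix: proofs

We use four standard facts.

- **Donsker–Varadhan formula.** For bounded $f$, $\log\mathbb E_\mu e^f=\max_Q\{\mathbb E_Qf-D_{\rm KL}(Q\|\mu)\}$.
- **Hoeffding's lemma.** For fixed $h$, $\mathbb E_{S_i}e^{\xi(\mathcal L_i(h)-\hat{\mathcal L}_i(h))}\le e^{\xi^2/(8m)}$.
- **Hoeffding's inequality.** For $u\ge0$, $\Pr(\mathrm{Bin}(n,p)\le np-u)\le e^{-2u^2/n}$.
- **Chernoff's bound.** A binomial variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$.

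### B.1 Upper bounds

**Proof of Theorem 3.1.** Suppose that some $C_0\subseteq A$ has $U(C_0)\ge\gamma|A|$. While the current set has a member that misses its target, delete that member. By (4), each deletion increases $U$. The final set $C$ meets the targets and has $2|C|\ge U(C)\ge\gamma|A|$. It remains to find $C_0$.

*Case (a).* Put $q=e^{\lambda\epsilon}$ and $w_i=e^{\lambda(b_i-\hat{\mathcal L}_i)}=qg_i$. Then $\mathbb E_Pw_i=q$ and $\mathbb E_Pw_i^2\le q^2M$. The value $M=e^\lambda$ is allowed because $g_i\le e^\lambda$ and $\mathbb E_Pg_i=1$. For $x\in[0,1]^A$ define
$$\Psi(x)=\mathbb E_P\prod_{i\in A}(1-x_i+x_iw_i).$$
At the indicator vector of a set $C$, this equals $e^{\lambda U(C)}$.

Take $x_i=y/(1+y)$ for all $i$, with $y=(q-1)/(q^2M)$. Jensen's inequality and the bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ give
$$\log\Psi(x)\ge\sum_{i\in A}\big(\mathbb E_P\log(1+yw_i)-\log(1+y)\big)\ge|A|\Big(y(q-1)-\frac{y^2q^2M}2\Big)=\lambda\gamma|A|.$$
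The function $\Psi$ is affine in each coordinate. We can therefore move the coordinates to $0$ or $1$ one at a time without decreasing it. The resulting vertex defines $C_0$.

*Case (b).* Some $\rho_j$ satisfies $\hat{\mathcal L}_i(\rho_j)\le O_i+\epsilon/2$ on a set $C_0\subseteq A$ of size at least $|A|/r$. By Donsker–Varadhan,
$$U(C_0)\ge\sum_{i\in C_0}\big(b_i-\hat{\mathcal L}_i(\rho_j)\big)-\frac\kappa\lambda\ge\frac{\epsilon|A|}{2r}-\frac\kappa\lambda\ge\frac{\epsilon|A|}{4r}.$$

*Case (c).* Jensen's inequality gives $\log Z_A\ge-\lambda\hat{\mathcal L}_A(P)$. Hence $U(A)\ge\epsilon|A|$, and we take $C_0=A$. ∎

**Proof of Corollary 3.2.** Singletons meet the targets because $O_i\le b_i$. Selected groups meet them by Theorem 3.1 and are never changed.

Online, each selected group has at least $\gamma B/2$ tasks, and the buffer holds at most $B$ singletons. Offline, $|A|\le Te^{-\gamma j/2}$ after $j$ selections. There are thus at most $1+\frac2\gamma\log T$ selections, and at most $B-1$ singletons remain. ∎

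**Lemma B.1.** Let $|A|\ge\max\{n_0,4/\gamma\}$, and give each $C\subseteq A$ the weight $e^{\beta U(C)}$. The admissible sets carry at least half of the total weight $W$.

*Proof.* Suppose $i\in C$ and $\mathrm{cost}_i(C)>b_i+\epsilon$. By (4), the weight of $C$ is at most $e^{-\beta\epsilon}=1/(4T)$ times the weight of $C\setminus i$. Summing over $C$ and then over $i$, these sets have total weight at most $W/4$.

Put $u=\gamma|A|/4\ge1$. At most $(2T)^u$ sets have size less than $u$, and each has weight at most $e^{2\beta u}$. Theorem 3.1 gives $W\ge e^{4\beta u}$. Since $e^\beta\ge4T$, these sets have total weight at most $(2Te^{-2\beta})^uW\le W/8$. ∎

**Proof of Theorem 4.1.** By Lemma B.1, soft selection is well defined. The counts follow as in Corollary 3.2. Fix $i$, condition on all samples except $S_i$, and put $b'=b_i+\epsilon$.

*Step 1: the other members of the group depend little on $S_i$.* The buffer at the $j$-th selection is determined by the earlier selected sets $C_1,\dots,C_{j-1}$. Define a *reference run* that restricts each selection to admissible sets not containing $i$, and stops if there are none. Its law does not depend on $S_i$. Any history $C_1,\dots,C_{j-1}$ that avoids $i$ is at least as likely in the reference run as in the true run, because the reference run has smaller normalizing constants.

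Consider such a history, with buffer $A\ni i$, and let $G\subseteq A\setminus i$. By (4), $U(G\cup i)\le U(G)+2$. By Lemma B.1, the true run next selects $G\cup i$ with probability at most
$$\frac{2e^{\beta U(G\cup i)}}W\le2e^{2\beta}\,\frac{e^{\beta U(G)}}{\sum_{G'\subseteq A\setminus i}e^{\beta U(G')}} .$$
Let $\nu_j(G)$ be the last fraction, summed over these histories with their reference probabilities. Then $\nu_j$ has mass at most one and does not depend on $S_i$.

There are at most $T$ selections, and $C(i)=\{i\}$ if $i$ has not been selected. Hence
$$\Pr\big(C(i)\setminus i=G\mid S_i\big)\le\nu(G):=\mathbf 1\{G=\emptyset\}+2e^{2\beta}\sum_{j\le T}\nu_j(G).$$
The total mass of $\nu$ is at most $1+2Te^{2\beta}\le e^{3\beta}$. Let $\mu$ be the probability measure proportional to $\sum_G\nu(G)Q_G$. It does not depend on $S_i$.

*Step 2: change of measure.* Let $\bar Q=\mathbb E[Q_{C(i)}\mid S_i]$. We always have $\mathrm{cost}_i(C(i))\le b'$, so (2) gives $\hat{\mathcal L}_i(\bar Q)\le b'$. By (1) and Step 1,
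$$d\bar Q/d\mu\le e^{3\beta+\lambda(b'-\hat{\mathcal L}_i)} .$$
For any $\xi\ge\lambda$, it follows that
$$D_{\rm KL}(\bar Q\|\mu)\le3\beta+\lambda\big(b'-\hat{\mathcal L}_i(\bar Q)\big)\le3\beta+\xi\big(b'-\hat{\mathcal L}_i(\bar Q)\big).$$
Donsker–Varadhan with $f=\xi(\mathcal L_i-\hat{\mathcal L}_i)$ now gives
$$\mathcal L_i(\bar Q)\le b'+\frac{3\beta}\xi+\frac1\xi\log\mathbb E_\mu e^{\xi(\mathcal L_i-\hat{\mathcal L}_i)} .$$
By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\xi/(8m)$ over $S_i$. Taking $\xi=\lambda+\sqrt{24\beta m}$, we obtain
$$\mathbb E\,\mathcal L_i(Q_{C(i)})\le\mathbb E\,b_i+\epsilon+\frac\lambda{8m}+\sqrt{\frac{3\beta}{2m}} .$$
Finally, $\mathbb E\,O_i\le\inf_Q\{\mathcal L_i(Q)+D_{\rm KL}(Q\|P)/\lambda\}$ and $\mathbb E\,\hat{\mathcal L}_i(P)=\mathcal L_i(P)$. ∎

### B.2 Tools for the lower bounds

For finite $\mathcal H$, every function $x:\mathcal H\to[0,1]$ is the loss of a noiseless task. Let $\mathcal D$ be the point mass at input $x$ and label $0$, let $h$ predict $x(h)$, and use the absolute loss. Empirical and expected losses then agree, so we drop the hats.

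A task of constant loss changes no posterior. We may therefore append such tasks to an instance and ignore them in the final partition.

For Theorem 5.1, put $\alpha=\min\{\epsilon/2,(1-\epsilon)/3\}$. In all three constructions $\mathcal H=\{h_0\}\cup\mathcal H'$. The hypothesis $h_0$ has prior mass $1-\alpha$ and loss $\alpha$ on every task, including appended ones. The remaining mass is uniform on $\mathcal H'$. Assumption 2 then holds with $r=\kappa=1$ and $\rho_1=\delta_{h_0}$. Set
$$\pi=\lambda^{-1}\log\big(|\mathcal H'|/\alpha^2\big).$$

**Lemma B.2.** Let $C$ be $\epsilon$-safe, $i\in C$ and $h^*\in\mathcal H'$. There is $h\in\mathcal H$ with $\mathcal L_i(h)<1$ and $\mathcal L_C(h)\le\mathcal L_C(h^*)+\pi$.

*Proof.* Since $\mathcal L_i(P)\le2\alpha$, safety gives $\mathcal L_i(Q_C)\le2\alpha+\epsilon\le1-\alpha$. Hence $Q_C(\mathcal L_i<1)\ge\alpha$. Let $h$ minimize $\mathcal L_C$ on $\{\mathcal L_i<1\}$. Then
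$$\alpha\le\frac{e^{-\lambda\mathcal L_C(h)}}{Z_C}\le\frac{|\mathcal H'|}\alpha\,e^{-\lambda(\mathcal L_C(h)-\mathcal L_C(h^*))},$$
and taking logarithms gives the claim. ∎

**Lemma B.3.** Let $p\in(0,1)$, $z=\lceil\frac2p\log\frac2p\rceil$ and $N=\lceil7z\log(2T)/p\rceil$. There are sets $K_1,\dots,K_T\subseteq[N]$, each of size at most $pN$, such that any $z$ of them with distinct indices cover all but at most $pN$ points.

*Proof.* Put each point in each set independently with probability $p/2$. The size of a given set is binomial with mean $pN/2$. The number of points missed by $z$ given sets is binomial with mean $N(1-p/2)^z\le pN/2$. By Chernoff's bound, the probability that any requirement fails is at most $(T+T^z)e^{-pN/6}\le(2T)^{z-7z/6}<1$. ∎

### B.3 Proof of Theorem 5.1

Constants in $O(\cdot)$ depend only on $\epsilon$.

**Part 1.** There are $R$ types of task, with $n_s$ tasks of type $s$. Let $\mathcal H'=\{h_1,\dots,h_R\}$. The hypothesis $h_s$ has loss $1$ on types below $s$, loss $0$ on type $s$, and loss $\alpha$ on types above $s$. Put $T_0=0$ and
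$$n_s=\lfloor(T_{s-1}+R\pi)/\alpha\rfloor+1,\qquad T_s=T_{s-1}+n_s .$$
By induction, $T_s+R\pi+1\le(R\pi+1)(1+1/\alpha)^s$. So $T_R\le e^{c'R}$ for some $c'=c'(\epsilon)$. Take $R=\lfloor(\log T)/c'\rfloor$ and append constant tasks to reach length $T$. It suffices to show that a safe partition has at least $R$ groups. This is trivial if $R\le1$.

Let $C$ be a safe group that contains a task $i$ of type below $s$. Write $C_{<s},C_s,C_{>s}$ for its parts by type. Apply Lemma B.2 with $h^*=h_s$. Since $\mathcal L_i(h)<1$, the resulting $h$ is one of $h_0,\dots,h_{s-1}$, so it has loss $\alpha$ on all types $\ge s$. Therefore
$$\alpha|C_s|+\alpha|C_{>s}|\le\mathcal L_C(h)\le|C_{<s}|+\alpha|C_{>s}|+\pi,$$
which gives $\alpha|C_s|\le|C_{<s}|+\pi$.

If there are fewer than $R$ groups, some type $s$ is not the smallest type of any group. Summing the last inequality over the groups that contain type $s$ gives $\alpha n_s\le T_{s-1}+R\pi$. This contradicts the choice of $n_s$.

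**Part 2.** *Construction.* Apply Lemma B.3 with $p=\alpha/8$, so that $z=O(1)$ and $\log N=O(\log\log T)$. Put $\Lambda=1+\lambda^{-1}\log\log T$ and $n=\lceil\sqrt{T\Lambda}\rceil$. Divide the tasks into $R=\lceil T/n\rceil$ consecutive phases of at most $n$ tasks.

Let $\mathcal H'=[N]^R$, and draw $\sigma$ uniformly from $[N]^R$. For a task $t$ in phase $j$, define
$$\mathcal L_t(x)=\begin{cases}1&\text{if }x_j\in K_t,\text{ or if }x_l\ne\sigma_l\text{ for some }l<j,\\0&\text{otherwise.}\end{cases}$$
Call $t$ *marked* if $\sigma_j\in K_t$. Let $X_C$ be the number of marked tasks in $C$. Then $\mathcal L_C(\sigma)=X_C$.

*Most large pieces contain a marked task.* A *piece* is the intersection of phase $j$ with a group held at the end of that phase. It is *clean* if it has no marked task. Each piece lies inside one final group.

The losses in phases $1,\dots,j$ do not involve $\sigma_j$, so the pieces of phase $j$ are independent of $\sigma_j$. By Lemma B.3, a piece of size at least $z$ is clean with conditional probability at most $p$. Let $Y$ be the number of tasks in clean pieces of size at least $z$. Each task is marked with probability at most $p$, so $\mathbb E[X_{[T]}+Y]\le2pT$. With probability at least $1/2$,
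$$X_{[T]}+Y\le4pT=\alpha T/2.\tag{6}$$

*Counting.* Suppose that (6) holds, the rule uses $k$ experts, and the final partition is safe. At most $Y+Rkz$ tasks lie in clean pieces. A final group with no marked task consists of clean pieces.

For any other final group $C$, let $i$ be its first marked task, and let $j$ be the phase of $i$. The tasks of $C$ before phase $j$ lie in clean pieces, and at most $n$ lie in phase $j$. Apply Lemma B.2 to $i$ with $h^*=\sigma$. The resulting $h$ is either $h_0$ or some $x$ with $x_j\notin K_i$, and in the latter case $x_j\ne\sigma_j$. Either way, $h$ has loss at least $\alpha$ on every task after phase $j$. So $C$ has at most $(X_C+\pi)/\alpha$ such tasks.

Summing over the groups,
$$T\le Y+Rkz+kn+\frac{X_{[T]}+k\pi}\alpha\le\frac T2+k\Big(Rz+n+\frac\pi\alpha\Big).$$
Since $\pi=\lambda^{-1}(R\log N+2\log(1/\alpha))$, the last bracket is $O(R\Lambda+n)=O(\sqrt{T\Lambda})$. Hence $k\ge c\sqrt{T/\Lambda}$.

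The event (6) has probability at least $1/2$ over $\sigma$ and the rule's randomness. For some fixed $\sigma$, it therefore has probability at least $1/2$ over the rule's randomness alone.

**Part 3.** *Construction.* By appending constant tasks, we may assume $T=2^d$ at the cost of a factor $2$. Place the tasks, in order, at the leaves of a complete binary tree of height $d$. Identify each node $v$ with its set of leaves, and write $v_0,v_1$ for its left and right children. Let $\mathrm{ht}(a,t)\in\{0,\dots,d\}$ be the height of the lowest common ancestor of leaves $a$ and $t$.

Apply Lemma B.3 with $p=\alpha/(32d^3)$. Draw $\sigma_v$ uniformly and independently from $[N]$ for each internal node $v$. An element of $\mathcal H'$ is a pair $(a,x)$, where $a$ is a leaf and $x$ assigns a value $x_v\in[N]$ to each internal node $v\ni a$. Thus $|\mathcal H'|=TN^d$ and $z+\pi=O(d^4)$.

Set $\mathcal L_t(a,x)=1$ if some internal node $v$ containing both $a$ and $t$ satisfies
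$$(t\in v_0\text{ and }x_v\in K_t)\qquad\text{or}\qquad(t\in v_1\text{ and }x_v\ne\sigma_v).$$
Otherwise set $\mathcal L_t(a,x)=\alpha\,\mathrm{ht}(a,t)/(d+1)$. The value $\sigma_v$ affects only the tasks in $v_1$.

*Marks and pieces.* A task $t\in v_0$ is *marked at $v$* if $\sigma_v\in K_t$. A *piece at $v$* is the set of tasks in $v_0$ that have a given label just before the first task of $v_1$ arrives. It is *clean* if none of its tasks is marked at $v$. The pieces at $v$ are independent of $\sigma_v$.

For a final group $C$, let $X_C$ count its tasks that are marked at some node. Let $Y_C$ be the total size, over all nodes, of the clean pieces of size at least $z$ contained in $C$. Each task has $d$ internal ancestors, so Lemma B.3 gives $\mathbb E\sum_C(X_C+Y_C)\le2pdT$. With probability at least $1/2$,
$$\sum_C(X_C+Y_C)\le4pdT.\tag{7}$$

*Size of a safe group.* We claim that every safe final group satisfies
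$$|C|\le\frac{4d^2}\alpha\,(X_C+Y_C+\pi+z+B).\tag{8}$$
Put
$$\Phi(a)=\frac\alpha{d+1}\sum_{t\in C}\mathrm{ht}(a,t),\qquad\Phi^*=\min_a\Phi(a),\qquad s=X_C+\pi .$$
Every $(a,x)$ has $\mathcal L_C(a,x)\ge\Phi(a)$. If $x$ agrees with $\sigma$, then $\mathcal L_C(a,x)\le\Phi(a)+X_C$. Call $h$ *competitive* if $\mathcal L_C(h)\le\Phi^*+s$. By Lemma B.2, each $i\in C$ has a competitive $h$ with $\mathcal L_i(h)<1$.

Walk down from the root. Stop at a node $v$ if it is a leaf, or if some competitive hypothesis is not of the form $(a,x)$ with $a\in v$. Otherwise move as follows.

- Suppose some $i\in C\cap v_0$ is marked at $v$. Take a competitive $(a,x)$ with $\mathcal L_i(a,x)<1$. Then $a\in v$ and $x_v\notin K_i$, so $x_v\ne\sigma_v$. This hypothesis has loss $1$ throughout $v_1$, so $\mathcal L_C(a,x)\ge\Phi^*+(1-\alpha)|C\cap v_1|$. Hence $|C\cap v_1|\le2s$. Move to $v_0$.
- Otherwise $C\cap v_0$ consists of at most one clean piece and at most $B$ tasks that were unlabelled when $v_1$ began. The piece has size less than $z$ or is counted in $Y_C$. Move to $v_1$.

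At the node $v$ where the walk stops,
$$|C\setminus v|\le d(2s+z+B)+Y_C .$$
If $v$ is a leaf, then $|C\cap v|\le1$. Otherwise some competitive $h$ is either $h_0$ or a pair $(a,x)$ with $a\notin v$. Fix a leaf $a'\in v$. In both cases $\mathcal L_t(h)\ge\alpha(\mathrm{ht}(a',t)+1)/(d+1)$ for all $t\in v$. Therefore
$$\Phi(a')+s\ \ge\ \mathcal L_C(h)\ \ge\ \Phi(a')-\alpha|C\setminus v|+\frac\alpha{d+1}|C\cap v| .$$
This gives $|C\cap v|\le(d+1)(s/\alpha+|C\setminus v|)$. Whether or not $v$ is a leaf,
$$|C|\le1+\frac{2ds}\alpha+3d\big(d(2s+z+B)+Y_C\big).$$
Since $\alpha\le1/3$ and $z\ge1$, this implies (8).

*Conclusion.* Suppose that (7) holds and that the final partition is safe with $k$ groups. Summing (8) gives
$$T\le\frac T2+\frac{4d^2}\alpha\,k\,(\pi+z+B).$$
Hence $k\ge cT/(d^2(B+d^4))$. We fix $\sigma$ as in Part 2. ∎

### B.4 Remaining proofs

**Proof of Theorem 5.2.** The function $\phi$ is continuous and increasing. We can therefore choose $p,\theta,\delta\in(0,1)$ with $p+\delta<1$ and
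$$\phi(p+\delta)+\epsilon<\theta<p .$$
Let $\mathcal H=\{0,1\}^T$ and $P=\mathrm{Ber}(p)^{\otimes T}$, and put
$$s=\frac{k\log2+\log(T/\delta)}{8(p-\theta)} .$$
For every nonempty $G\subseteq[T]$, Hoeffding's inequality gives
$$P\Big(\sum_{i\in G}x_i<\theta|G|-s\Big)\le\exp\Big(-\frac{2((p-\theta)|G|+s)^2}{|G|}\Big)\le e^{-8(p-\theta)s}=\frac\delta{2^kT}.\tag{9}$$

We define the tasks recursively by simulating the rule. A hypothesis $x$ *expires* at the first step $t$ at which the event in (9) holds for some union $G$ of groups of $\Pi_t$. Set $\mathcal L_t(x)=1$ if $x$ expired before step $t$, and $\mathcal L_t(x)=x_t$ otherwise. The rule is deterministic, so this defines a fixed sequence of tasks.

There are at most $2^k$ unions at each step. By (9), the hypotheses that ever expire have mass at most $\delta$. Hence $O_t\le\phi(p+\delta)$ for all $t$.

Let $C$ be a final group, and let $x$ expire at step $\tau$, with $\tau=T+1$ if it never expires. The set $G=C\cap[\tau-1]$ is a union of groups of $\Pi_{\tau-1}$, so $\mathcal L_G(x)\ge\theta|G|-s$. Every task after $\tau$ has loss $1$ at $x$. Thus $\mathcal L_C(x)\ge\theta|C|-s-1$ for *every* $x$.

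Averaging over $Q_C$, summing over the groups, and using compatibility with (2), we get
$$\theta T-k(s+1)\le\sum_C\mathcal L_C(Q_C)\le T\big(\phi(p+\delta)+\epsilon\big).$$
So $k(k+1+\log T)\ge c'T$ for some $c'=c'(\lambda,\epsilon)>0$. Since $1+\log T\le2\sqrt T$, it follows that $k\ge c\sqrt T$. ∎

**Proof of Proposition 5.3.**

*Part 1.* Let $P$ be uniform on $[T]$ and let $\mathcal L_i(h)=\mathbf 1\{h=i\}$. With $u=(1-e^{-\lambda})/T$, we have $Z_C=1-|C|u$. So $\mathrm{cov}_P(i,C)=-(|C|-1)u^2$, which is negative when $|C|\ge2$.

*Part 2.* Let $P$ be uniform on $[M]$ and let $\mathcal L_i(h)=\mathbf 1\{h\ne i\}$. Then $Z_i\ge1/M$, so $g_i\le M$ and $O_i\le(1-\epsilon)/2$. By symmetry, $\mathcal L_i(Q_C)\ge1-1/|C|$ for $i\in C$. Compatibility and (2) force $|C|\le2/(1-\epsilon)$.

*Part 3.* Put $a=\phi(1/2)$, and assume without loss of generality that $\zeta\le a$. Let $P$ put mass $1/2$ on a hypothesis $h_0$ and spread the rest uniformly on $\{0,1\}^T$. Set $\mathcal L_i(h_0)=a-\zeta/2$ and $\mathcal L_i(x)=x_i$. Then
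$$Z_C=\tfrac12e^{-\lambda a|C|}\big(1+e^{\lambda\zeta|C|/2}\big).$$
So $O_i\le a$ and $Q_C(h_0)\ge1-e^{-\lambda\zeta|C|/2}$. For $|C|\ge s:=\frac2{\lambda\zeta}\log\frac2\zeta$, this gives
$$\mathcal L_i(Q_C)\ge(1-\zeta/2)(a-\zeta/2)\ge O_i-\zeta .$$
Finally, $\lambda\zeta\le\lambda a\le\log2$, so $Q_i$ gives the cube mass at least $1/3$. The chain rule for relative entropy then yields
$$D_{\rm KL}(Q_i\|P)\ge\tfrac13D_{\rm KL}\Big(\mathrm{Ber}\big(\tfrac1{1+e^\lambda}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big),$$
which is positive and depends only on $\lambda$. ∎
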